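\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.1cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\pf}[1]{\bigskip\noindent\underline{\textbf{Proof of #1}}\par\smallskip\noindent}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }

\begin{document}

\title{Near-optimal Stackelberg production strategies for arbitrary technologies:\\ How to produce when nothing is linear?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A leader spreads a budget over production facilities. A follower sees the result and spreads a budget of destructive resources over the same facilities. We let the surviving output of each facility depend on both allocations in an arbitrary way. We show that a strategy securing a fraction $1-\eps$ of the optimal production can be found in polynomial time, with both budgets respected exactly. For tabulated outputs, the exponent of the running time is $O(\eps^{-1}\log^3\eps^{-1})$, which is optimal up to logarithmic factors under the Exponential Time Hypothesis. We then allow any fixed number of rounds of building, bombing and repairing. If the payoff is a Lipschitz function of a fixed number of capped totals, such as outputs and expenditures, the value of the game can be approximated in linear time.
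\end{abstract}

\section{Introduction}

A government that expects its industry to be bombed must weigh dispersal against efficiency. Large plants enjoy economies of scale, but they are attractive targets. They can be hardened or given spare capacity, and then a small raid may achieve nothing while a slightly larger one stops all production. Schlicher, Musegaas and Blok (2020) introduced a Stackelberg production game for this setting, and solved it when production and destruction are both linear. They left three extensions open: capacities, destruction quantities that depend on the investment, and non-linear production.

In this paper, we make no assumption on the shape of production or destruction. The government (the leader) chooses a design for each facility. The opponent (the follower) observes the designs and chooses how heavily to attack each facility. Both have a budget. The leader thus faces the problem
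\begin{equation}\label{eq:main}
\max_{x}\ \min_{y}\ \sum_{i=1}^n u_i(x_i,y_i),
\end{equation}
where the $u_i$ are arbitrary non-negative functions on finite sets. For indivisible resources, this contains the three open extensions and all their combinations.

Our main result is a polynomial time approximation scheme for \eqref{eq:main} that relaxes neither budget (Theorem~\ref{thm:ptas}). It also applies when the leader minimizes damage instead of maximizing production. Its exponent is optimal up to logarithmic factors, and no approximation at all is possible with a second type of weapon (Theorem~\ref{thm:hard}). Our second result concerns wars with any fixed number of rounds and resource types. If the payoff is Lipschitz, which requires an arbitrarily small tolerance in the budgets, the value can be approximated in linear time (Theorem~\ref{thm:rounds}). The constant in this running time is necessarily enormous (Theorem~\ref{thm:tower}). All lower bounds rest on standard complexity assumptions.

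In the linear game, an optimal strategy is balanced: one number, the production lost per bomb, describes the follower's behavior at every facility in use. In general one number is not enough. We show that about $1/\eps$ numbers are enough, however many facilities there are, and that they can be updated one facility at a time. The leader can therefore search through these short descriptions instead of through strategies.

The literature on \eqref{eq:main} can be divided into two streams. The first is in military operations research, where max-min allocation goes back at least to Pugh (1964) and Danskin (1967). Pugh's double Lagrange method handles general functions but, as he points out, can be far from optimal for the defender. Soland (1973) solves a missile defense model by implicit enumeration. Analytical solutions are known for special functions (see, e.g., Powell, 2009; Musegaas, Schlicher and Blok, 2022).

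The second stream gives approximation guarantees when each target is either taken or not. Behnezhad et al.\ (2019) give an approximation scheme for pure maximin strategies in the discrete Colonel Blotto game, where $u_i$ is a constant if $x_i>y_i$ and zero otherwise. Chen, Wu and Zhang (2022) give one for knapsack interdiction, with exponent $\tilde O(\eps^{-4})$ (see also Weninger, 2026). With one budget per player, both problems are special cases of Theorem~\ref{thm:ptas}, and the latter exponent becomes $\tilde O(\eps^{-3})$. From these two papers we take the ideas of separating heavy from light contributions, of singling out a few key items, and of letting the follower treat the light ones greedily. There, each item is either heavy or light. Here, one facility can be both, depending on the attack, and the follower's budget must still be met exactly. For three rounds, knapsack interdiction is $\Sigma_3^p$-complete (Nabli, Carvalho and Hosteins, 2020). We know of no earlier approximation scheme for \eqref{eq:main} with arbitrary functions, or for its multi-round version.

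The results are not tied to the military interpretation. The facilities may equally be suppliers exposed to a bounded disruption, or markets in which an incumbent invests before a rival enters.

Section~\ref{sec:game} defines the game. Section~\ref{sec:follower} treats the follower and Section~\ref{sec:leader} the leader. Section~\ref{sec:rounds} turns to games with more rounds, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{The general Stackelberg production game}\label{sec:game}

Let $N=\{1,\dots,n\}$ be the set of facilities, and let the positive integers $R_l$ and $R_f$ be the budgets of the leader and the follower. Facility $i$ has a finite set $D_i$ of \emph{designs}. A design $\delta$ has
\begin{itemize}
\item a \emph{cost} $c(\delta)\in\mathbb Z_{\ge0}$,
\item a set of \emph{attack levels} $Y(\delta)\subseteq\{0,\dots,R_f\}$ that contains $0$, and
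\item an \emph{output} $u(\delta,y)\in\mathbb Q_{\ge0}$ for each $y\in Y(\delta)$.
\end{itemize}
Every facility has a design of cost zero. A \emph{strategy for the leader} is an element of
\[
\mathscr X=\Big\{x\in \prod_{i\in N}D_i \ \Big|\ \sum_{i\in N}c(x_i)\le R_l\Big\}.
\]
Given $x$, an \emph{attack} on $S\subseteq N$ is a vector $y\in\prod_{i\in S}Y(x_i)$. If no set is mentioned, $S=N$. The \emph{size} of $y$ is $|y|=\sum_i y_i$, and $y$ is \emph{feasible} if $|y|\le R_f$. We write
\[
\PP(x,y)=\sum_{i\in N}u(x_i,y_i),\qquad \PP(x)=\min_{y\text{ feasible}}\PP(x,y),\qquad \PP^*=\max_{x\in\mathscr X}\PP(x).
\]

All designs and levels are listed in the input, numbers are written in binary, and $L$ is the input length. The game is \emph{tabulated} if the designs of each facility are the investments $0,\dots,R_l$ and all levels $0,\dots,R_f$ are available. We then write $u_i(x_i,y_i)$ for the output, and we have $R_f\le L$.

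In the \emph{damage version}, $u(\delta,y)$ is a loss, with $u(\delta,0)=0$. The follower maximizes the total loss and the leader minimizes it. The two versions are not equivalent for relative approximation, since the surviving production can be tiny compared with the loss, and conversely.

In the linear game of Schlicher et al.\ (2020), resources are divisible and the output is $p_ix_i(1-y_i/a_i)$ for $y_i\le a_i$. The next example shows what can be lost by using its solution elsewhere.

\begin{example}\label{ex:1}
We rescale the running example of that paper to $R_l=30$, $R_f=35$, $p=(12,8,5,2,1)$ and $a=(18,20,5,20,15)$. The optimal strategy of the linear game is then $x=(3,5,2,20,0)$. Now let facility $i$ produce $p_ix_i$ if $y_i<a_i$, and nothing otherwise. Against $x$, it is optimal to destroy facilities 2 and 3, so $\PP(x)=76$.

For $x'=(12,18,0,0,0)$ we have $\PP(x')=144$, because $a_1+a_2>R_f$. This is optimal. Indeed, if the follower destroys $\{1,3\}$ with probability $\frac35$ and $\{2,3\}$ otherwise, no facility returns more than $\frac{24}5$ per resource in expectation.
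\end{example}

\section{Strategies for the follower}\label{sec:follower}

For a given $x$, the follower solves a multiple-choice knapsack problem. Dynamic programming does this in time polynomial in $L$ and $R_f$. The leader needs more, namely a description of the follower's options that is short enough to optimize over. The classical choice is a single Lagrange multiplier, which amounts to replacing each output by its convex envelope in $y_i$.

\begin{example}
In Example~\ref{ex:1}, the convex envelopes give back the linear game. They predict a production of $56$ for $x$ and of $21\frac35$ for $x'$. The true values are $76$ and $144$, so even the ranking is wrong.
\end{example}

Multipliers remain useful for levels at which a facility contributes little. From here until Theorem~\ref{thm:ptas}, let $1/\eps\ge40$ be an integer and let $\tau=\eps/n$. For a \emph{target} $V>0$, let $w(\delta,y)$ be $u(\delta,y)/V$ rounded down to a multiple of $\tau$. When $x$ is fixed, we write $w_i(y)=w(x_i,y)$. The \emph{outcome} of an attack is $w(y)=\sum_iw_i(y_i)$. For an attack on $N$,
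\begin{equation}\label{eq:round}
\PP(x,y)/V-\eps<w(y)\le \PP(x,y)/V .
\end{equation}

\begin{definition}
A level $y\in Y(\delta)$ is \emph{small} if $w(\delta,y)\le\eps$. For a design with a small level and a \emph{price} $\lambda\in\mathbb R$, let
\[
h(\delta,\lambda)=\min\{y+\lambda w(\delta,y)\mid y\in Y(\delta)\text{ small}\}.
\]
An attack is \emph{$\lambda$-priced} if each of its levels is small and attains this minimum.
\end{definition}

Note that ``small'' refers to the output, not to the number of bombs. The set $\mathscr C$ of \emph{candidate prices} consists of $0$, of $\pm\bar\lambda$ with $\bar\lambda=3nR_f/\eps^2$, and of all ratios $(y-y')/(w(\delta,y')-w(\delta,y))$ with a non-zero denominator. These ratios are at most $R_f/\tau<\bar\lambda$ in absolute value. The following lemma is the standard greedy procedure for multiple-choice knapsack problems (cf.\ Sinha and Zoltners, 1979).

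\begin{lemma}\label{lem:chain}
Fix $x$, and let every facility in $S\subseteq N$ have a small level. There are attacks $y^0,\dots,y^T$ on $S$ with outcomes $s_0<\dots<s_T$, and prices $\lambda_1\ge\dots\ge\lambda_T$ in $\mathscr C$, such that
\begin{enumerate}
\item[(i)] $s_0=\sum_{i\in S}\min_y w_i(y)$, and $s_t-s_{t-1}\le\eps$ for $t=1,\dots,T$;
\item[(ii)] $y^t$ is $\lambda$-priced whenever $\lambda_{t+1}\le\lambda\le\lambda_t$, where $\lambda_0=\infty$ and $\lambda_{T+1}=-\infty$.
\end{enumerate}
\end{lemma}

\section{Near-optimal strategy for the leader}\label{sec:leader}

In this section we summarize a strategy by a few numbers, from which the outcomes available to the follower can be read off approximately. We proceed in four steps.
\begin{itemize}
\item A bounded number of key facilities is summarized by one short table (Section~\ref{sec:key}).
\item The other facilities are summarized by prices and thresholds (Section~\ref{sec:ord}).
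\item A dynamic program searches through all summaries (Section~\ref{sec:alg}).
\item We show that its guarantee can hardly be improved (Section~\ref{sec:hard}).
\end{itemize}

Let $\gamma_j=\eps(1+\eps)^j$, and let $q$ be the least index with $\gamma_q\ge1$. A level $y$ has \emph{class} $j\in\{0,\dots,q-1\}$ if $\gamma_j<w(\delta,y)\le\gamma_{j+1}$. Let $m$ be the least power of two with $m\ge(6+4q)/\eps^2$. Then $q=O(\eps^{-1}\log\eps^{-1})$ and $m=O(\eps^{-3}\log\eps^{-1})$.

\subsection{Reducing the key facilities to one table}\label{sec:key}

Enumerating the designs of $m$ key facilities would put $m$ in the exponent. We avoid this by merging rounded tables along a binary tree, a device known from knapsack approximation (see, e.g., Chan, 2018). The tree is built in one pass, as in Bentley and Saxe (1980).

\begin{lemma}\label{lem:table}
There is a set $\Gamma\subseteq[0,2]$ of size $O(\eps^{-1}\log^2\eps^{-1})$ with the following property. For any designs of a set $Q$ of at most $m$ facilities, one can compute a table $K:\Gamma\to\{0,\dots,R_f,\infty\}$ such that
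\begin{enumerate}
\item[(i)] for each feasible attack $y$ on $Q$ with $w(y)\le2$, there is a $\kappa\in\Gamma$ with $K(\kappa)\le|y|$ and $\kappa\le w(y)\le\kappa+\eps$;
\item[(ii)] if $K(\kappa)<\infty$, there is an attack $y$ on $Q$ with $|y|=K(\kappa)$ and $\kappa\le w(y)\le\kappa+\eps$.
\end{enumerate}
The computation reads the designs one by one. In between, it stores only their number and at most $1+\log_2m$ tables of the same format as $K$.
\end{lemma}

\subsection{Reducing the other facilities to prices and thresholds}\label{sec:ord}

Prices account for the small levels of the other facilities. For their remaining levels, we only record a bound on the number of bombs that the follower saves by choosing them.

\begin{definition}
A \emph{price system} is a pair $(\Lambda,\theta)$. Here $0\in\Lambda\subseteq\mathscr C$ and $|\Lambda|\le2/\eps+5$, and each \emph{threshold} $\theta_0,\dots,\theta_{q-1}$ is $-\infty$ or a difference of two levels of some design. A design $\delta$ is \emph{ordinary} if it has a level $z$ such that
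\[
w(\delta,z)\le\eps^2\qquad\text{and}\qquad z-y\le\theta_j\ \text{ for all $j$ and all $y\in Y(\delta)$ of class $j$}.
\]
A \emph{certificate} for $x$ is a price system together with a set $Q$ of at most $m$ \emph{key facilities}, such that $x_i$ is ordinary for all $i\notin Q$.
\end{definition}

\begin{example}
Let every facility have two levels, with $w_i(0)=\frac12$ and $w_i(a_i)=0$, and let $j$ be the class of level $0$. Then $x_i$ is ordinary if and only if $a_i\le\theta_j$. A follower who cannot destroy everything spares the facilities with the largest $a_i$. These should be the key facilities, and the threshold certifies that no other facility is more worth sparing.
\end{example}

For $\lambda\neq0$, the number $(h(\delta,\lambda)-h(\delta,0))/\lambda$ lies in $[0,\eps]$. Let $e(\delta,\lambda)$ be this number rounded to a multiple of $\tau$, down if $\lambda>0$ and up if $\lambda<0$. Put $e(\delta,0)=0$. Given a certificate, define
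\[
H=\sum_{i\notin Q}h(x_i,0),\qquad E(\lambda)=\sum_{i\notin Q}e(x_i,\lambda),\qquad C(s)=H+\max_{\lambda\in\Lambda}\lambda\big(E(\lambda)-s\big).
\]
By the direction of the rounding,
\begin{equation}\label{eq:E}
\sum_{i\notin Q}h(x_i,\lambda)-\eps|\lambda|\ \le\ H+\lambda E(\lambda)\ \le\ \sum_{i\notin Q}h(x_i,\lambda).
\end{equation}
The number $C(s)$ estimates how many bombs are needed to obtain outcome $s$ outside $Q$ with small levels only. Let $K$ be the table of $Q$.

\begin{definition}
A \emph{virtual attack} consists of a point $\kappa\in\Gamma$, a multiple $s\in[0,2]$ of $\tau$, and a list of classes $j_1,\dots,j_\ell$ with $0\le\ell\le1/\eps$, repetitions allowed. Its \emph{size} and \emph{outcome} are
\[
K(\kappa)+C(s)-\sum_{l=1}^\ell\theta_{j_l}\qquad\text{and}\qquad \kappa+s+\sum_{l=1}^\ell\gamma_{j_l}.
\]
It is \emph{feasible} if its size is at most $R_f$.
\end{definition}

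The next two lemmas state that virtual attacks never understate the follower's options, and that a well-chosen certificate does not overstate them. In both lemmas, the error is in the outcome only and not in the budget.

\begin{lemma}\label{lem:sound}
Take any certificate for $x$. For every feasible attack $y$ with $w(y)\le1$, some feasible virtual attack has an outcome within $2\eps$ of $w(y)$.
\end{lemma}

\begin{lemma}\label{lem:complete}
Suppose that $\sum_{i\in N}\min_yw_i(y)\le1$. Then $x$ has a certificate such that, for every feasible virtual attack with outcome $v\le2$, some feasible attack has an outcome within $8\eps$ of $v$.
\end{lemma}

Lemma~\ref{lem:complete} is the central step. The bombs saved by moving a facility to class $j$ depend on the level it had before, and hence on the rest of the attack. We measure all savings against one baseline attack, whose outcome is deliberately much too high. Realizing a virtual attack may then overspend slightly. The excess is recovered by moving a few other facilities to the baseline, which saves bombs at no worse a rate than the one at which they were lost.

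\subsection{Algorithm for finding a near-optimal strategy for the leader}\label{sec:alg}

Let $Z\subseteq[0,1]$ be an interval of outcomes that the leader wants to exclude. We call a certificate \emph{safe} if no feasible virtual attack has an outcome within $2\eps$ of $Z$. Lemmas~\ref{lem:sound} and~\ref{lem:complete} immediately give the following.

\begin{corollary}\label{cor:safe}
If $x$ has a safe certificate, no feasible attack has an outcome in $Z$. If $\sum_i\min_yw_i(y)\le1$ and no feasible attack has an outcome within $10\eps$ of $Z$, then $x$ has a safe certificate.
\end{corollary}

For a fixed price system, safety depends only on $K$, $H$ and $E$. We record a partial strategy by a \emph{label}, which consists of its cost, its value of $H$, and its \emph{state}. The state consists of $(E(\lambda))_{\lambda\in\Lambda}$ and the data stored in Lemma~\ref{lem:table}. The \emph{candidate targets} are the numbers $u(1+\eps)^j\le6nu$, where $u$ is a positive output in the input and $j\in\mathbb Z_{\ge0}$.

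\medskip\noindent\textbf{Algorithm 1: Finding a near-optimal strategy.}
\begin{enumerate}
\item Set $Z=[0,1-12\eps]$. Perform steps 2 and 3 for each candidate target $V$ and each price system.
\item Start with the label of the empty strategy. For $i=1,\dots,n$:
\begin{enumerate}
\item Extend each label by each $\delta\in D_i$ that keeps the cost at most $R_l$. Do so with $i\in Q$ if fewer than $m$ key facilities have been used, and with $i\notin Q$ if $\delta$ is ordinary.
\item Repeatedly delete a label if another remaining label has the same state, no higher cost and no lower $H$.
\end{enumerate}
\item Test each final label for safety by enumerating the virtual attacks.
\item Return the strategy behind a safe label with the largest $V$. If there is none, return any strategy.
\end{enumerate}

\begin{theorem}\label{thm:ptas}
For every $\eps\in(0,\frac12)$, Algorithm 1 with accuracy $1/\lceil40/\eps\rceil$ finds a strategy $x\in\mathscr X$ with $\PP(x)\ge(1-\eps)\PP^*$. Its running time is bounded by both
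\[
(L+R_f)^{O(\eps^{-1}\log^3\eps^{-1})}\qquad\text{and}\qquad R_l^{O(1)}\,L^{O(\eps^{-3}\log\eps^{-1})}.
\]
In the damage version, a variant finds a strategy whose worst case loss is at most $1+\eps$ times the optimum. Both bounds hold there, the second without the factor $R_l^{O(1)}$.
\end{theorem}

Hence the production game has a polynomial time approximation scheme as soon as one of the two budgets is polynomially bounded. The damage version always has one.

\subsection{Limits on improving the algorithm}\label{sec:hard}

The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(i)] Consider tabulated games in which each $u_i$ is non-decreasing in $x_i$ and non-increasing in $y_i$. Computing $\PP^*$ is NP-hard. Under ETH, there is no function $f$ such that a strategy with $\PP(x)\ge(1-\eps)\PP^*$ can be found in time $f(\eps)L^{o(\eps^{-1}/\log\eps^{-1})}$.
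\item[(ii)] If both budgets may be exponentially large, deciding whether $\PP^*>0$ is NP-hard.
\item[(iii)] If the follower has two types of weapons with separate budgets, deciding whether $\PP^*>0$ is NP-hard, even for tabulated outputs $u_i(x_i,y_i,y_i')$.
\end{enumerate}
\end{theorem}

Under ETH, the best exponent for tabulated games is thus $1/\eps$, up to logarithmic factors. Parts (ii) and (iii) exclude every positive approximation factor, unless $\mathrm P=\mathrm{NP}$.

\section{Near-optimal strategies in longer wars}\label{sec:rounds}

Plants are repaired after a raid and are then bombed again. Theorem~\ref{thm:hard}(iii) shows that, with exact budgets, a second raid already makes the game inapproximable. In this section we show that exactness is the only obstacle.

\begin{definition}
In a \emph{$k$-round game with $d$ totals}, each facility is a rooted tree whose leaves have depth $k$ and carry vectors in $\mathbb Q^d_{\ge0}$. All facilities start at their roots. Each round belongs to one of the players, who sees all earlier moves and moves every facility to a child of its current node. If the vectors reached are $g_1,\dots,g_n$, the follower pays the leader
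\[
\Phi\big([g_1+\dots+g_n]\big).
\]
Here $[v]=(\min\{v_j,1\})_j$, and $\Phi:[0,1]^d\to\mathbb R$ is $1$-Lipschitz in the maximum norm $\|\cdot\|$.
\end{definition}

A node records the history of one facility, so that, for instance, the cost of a repair may depend on the design and on earlier raids. The totals may be outputs of complementary goods, or expenditures of either player. The trees are listed in the input, and $\Phi$ is given by an oracle.

\begin{theorem}\label{thm:rounds}
There is a computable function $f$ such that the value of a $k$-round game with $d$ totals can be determined within $\eps$ by $f(k,d,\eps)\,L$ arithmetic operations and oracle calls. Each player has a strategy that is optimal within $\eps$ and whose moves can be computed in time $f(k,d,\eps)\,L^{O(1)}$.
\end{theorem}

The proof removes the last round at the expense of more totals, and then repeats this. The new totals count the facilities of each approximate type, and add up their best replies to finitely many price vectors. They are again sums over facilities, which is why the step can be repeated. The argument combines the Shapley--Folkman lemma (see Starr, 1969) with an induction in the spirit of Feferman and Vaught (1959). The following lemma performs one step.

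\begin{lemma}\label{lem:mink}
Given $d$ and $\rho>0$, one can construct an integer $d'$, a number $\rho'>0$ and two computable maps $\varphi$ and $\Psi$. The map $\varphi$ sends non-empty finite sets $A\subseteq\mathbb Q^d_{\ge0}$ to $\mathbb Q^{d'}_{\ge0}$. The map $\Psi$ sends rational points of $[0,1]^{d'}$ to non-empty subsets of a fixed finite rational grid in $[0,1]^d$. For all $n$, all $A_1,\dots,A_n$ and all $\xi$ with $\|\xi-[\sum_i\varphi(A_i)]\|\le\rho'$:
\begin{enumerate}
\item[(i)] for every choice of $a_i\in A_i$, some $v\in\Psi(\xi)$ satisfies $\|v-[\sum_ia_i]\|\le\rho$;
\item[(ii)] for every $v\in\Psi(\xi)$, some choice of $a_i\in A_i$ satisfies $\|v-[\sum_ia_i]\|\le\rho$.
\end{enumerate}
Up to factors that depend only on $d$ and $\rho$, evaluating $\varphi(A)$ takes $|A|$ operations, evaluating $\Psi$ takes one, and the choice in (ii) is found in polynomial time.
\end{lemma}

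To return to budgets, give every non-root node a non-negative cost and every leaf a non-negative output, and let every internal node have a child of cost zero. In round $t$, the nodes chosen may cost at most $R_t>0$ in total. The leader maximizes total output and the follower minimizes it. Let $\PP^*$ be the value of this game.

\begin{corollary}\label{cor:budget}
Let $\eps\in(0,1)$. The leader has a strategy, computable in time $f(k,\eps)L^{O(1)}$ per move, with the following guarantee. If the follower spends at most $(1-\eps)R_t$ in each of the follower's rounds $t$, then the leader spends at most $(1+\eps)R_t$ in each other round and obtains an output of at least $(1-\eps)\PP^*$.
\end{corollary}

Our function $f$ is a tower of exponentials whose height grows with $k$. This cannot be avoided. The proof adapts an encoding of Frick and Grohe (2004).

\begin{theorem}\label{thm:tower}
Unless $\mathrm P=\mathrm{NP}$, the value of a $k$-round game with $d$ totals cannot be determined within $\frac15$ in time $f(k+d)L^{O(1)}$ with $f$ a tower of exponentials of fixed height.
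\end{theorem}

\section{Conclusions}\label{sec:concl}

We removed all assumptions on production and destruction from the Stackelberg production game with indivisible resources. Balancedness is then lost, but a short list of prices and thresholds takes its place. This yields an approximation scheme with exact budgets and an almost optimal exponent. With a small tolerance in the budgets, any fixed number of rounds can be handled. These results concern worst case complexity, and we do not claim that the algorithms are practical as they stand.

We see three directions for future research. Firstly, a factor $\log^4\eps^{-1}$ separates the exponents in Theorems~\ref{thm:ptas} and~\ref{thm:hard}. Secondly, our facilities interact only through a fixed number of totals, which excludes deep supply chains. Finally, it would be useful to identify technologies for which $f$ in Theorem~\ref{thm:rounds} grows moderately with the number of rounds.

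\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Behnezhad, S., Blum, A., Derakhshan, M., Hajiaghayi, M., Papadimitriou, C.~H., \& Seddighin, S. (2019). Optimal strategies of Blotto games: Beyond convexity. arXiv:1901.04153.

Bentley, J.~L., \& Saxe, J.~B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1(4), 301--358.

Chan, T.~M. (2018). Approximation schemes for 0-1 knapsack. \emph{1st Symposium on Simplicity in Algorithms}.

Chen, L., Wu, X., \& Zhang, G. (2022). Approximation algorithms for interdiction problem with packing constraints. arXiv:2204.11106.

Danskin, J.~M. (1967). \emph{The theory of max-min and its application to weapons allocation problems}. Springer.

Feferman, S., \& Vaught, R.~L. (1959). The first order properties of products of algebraic systems. \emph{Fundamenta Mathematicae}, 47, 57--103.

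Frick, M., \& Grohe, M. (2004). The complexity of first-order and monadic second-order logic revisited. \emph{Annals of Pure and Applied Logic}, 130, 3--31.

Marx, D. (2010). Can you beat treewidth? \emph{Theory of Computing}, 6, 85--112.

Musegaas, M., Schlicher, L., \& Blok, H. (2022). Stackelberg production-protection games: Defending crop production against intentional attacks. \emph{European Journal of Operational Research}, 297(1), 102--119.

Nabli, A., Carvalho, M., \& Hosteins, P. (2020). Complexity of the multilevel critical node problem. arXiv:2007.02370.

Powell, R. (2009). Sequential, nonzero-sum ``Blotto'': Allocating defensive resources prior to attack. \emph{Games and Economic Behavior}, 67(2), 611--615.

Pugh, G.~E. (1964). Lagrange multipliers and the optimal allocation of defense resources. \emph{Operations Research}, 12(4), 543--567.

Schlicher, L., Musegaas, M., \& Blok, H. (2020). Finding optimal Stackelberg production strategies: How to produce in times of war? arXiv preprint.

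Sinha, P., \& Zoltners, A.~A. (1979). The multiple-choice knapsack problem. \emph{Operations Research}, 27(3), 503--515.

Soland, R.~M. (1973). Optimal defensive missile allocation: A discrete min-max problem. \emph{Operations Research}, 21(2), 590--596.

Starr, R.~M. (1969). Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica}, 37(1), 25--38.

Weninger, N. (2026). A simple $(2+\epsilon)$-approximation for knapsack interdiction. arXiv:2604.21877.

\endgroup

\section*{Appendix}

This appendix contains all proofs. Symbols introduced in a proof are local to it.

\pf{Lemma~\ref{lem:chain}}
For each $i\in S$, take the lower convex hull of the points $(w_i(y),y)$ with $y$ small. Its edges have horizontal length in $(0,\eps]$ and increasing slopes. Let $y^0$ use the leftmost vertex of each hull. Sort the edges of all hulls by non-decreasing slope. Obtain $y^t$ from $y^{t-1}$ by traversing the $t$-th edge, and let $-\lambda_t$ be its slope. This gives (i).

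Let $\lambda_{t+1}\le\lambda\le\lambda_t$. In each hull, the edges to the left of the vertex used by $y^t$ have slope at most $-\lambda$, and those to its right have slope at least $-\lambda$. So this vertex minimizes $y+\lambda w_i(y)$, which gives (ii). \qed

\pf{Lemma~\ref{lem:table}}
Write $m=2^r$, and put $\beta=\eps/(4m)$ and $\alpha=\eps/(6(r+1))$. Consider the grid consisting of $0$ and the numbers $\beta(1+\alpha)^j$ for $j\ge0$. Let $\langle v\rangle$ be the largest grid point that is at most $v$. Then $0\le v-\langle v\rangle\le\beta+\alpha v$. Let $\Gamma$ be the set of grid points in $[0,2]$. It has the stated size, since $r=O(\log\eps^{-1})$.

Place the facilities of $Q$, in order, at the leaves of a complete binary tree of depth $r$. Fill the unused leaves with dummies whose only level is $0$, with output $0$. Given an attack $y$ on $Q$, assign the value $\langle w_i(y_i)\rangle$ to leaf $i$. Assign $\langle a+b\rangle$ to a node whose children have values $a$ and $b$. Let $\kappa$ be the value of the root. There are fewer than $2m$ nodes, and at each of the $r+1$ depths the numbers being rounded sum to at most $w(y)$. Hence
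\[
0\le w(y)-\kappa\le \eps/2+\eps\,w(y)/6 .
\]
If $\kappa\le2$, this implies $w(y)\le3$, and therefore $w(y)\le\kappa+\eps$.

For each node and each $\kappa\in\Gamma$, tabulate the least size of a feasible attack on the leaves below it that gives the node value $\kappa$, or $\infty$ if there is none. The table $K$ of the root satisfies (i) and (ii).

For grid points $a$ and $b$ we have $\langle a+b\rangle\ge\max\{a,b\}$. So the table of a node follows from the tables $K_1$ and $K_2$ of its children. Its entry at $\kappa$ is the minimum of $K_1(a)+K_2(b)$ over $a,b\in\Gamma$ with $\langle a+b\rangle=\kappa$, replaced by $\infty$ if it exceeds $R_f$. While reading the leaves, it therefore suffices to store the tables of the maximal completed subtrees. There is at most one of each height. \qed

\pf{Lemma~\ref{lem:sound}}
Take $\kappa$ from Lemma~\ref{lem:table}(i) for the restriction of $y$ to $Q$. Let $B$ be the set of $i\notin Q$ for which $y_i$ is not small. Since $w(y)\le1$, we have $|B|\le1/\eps$, and each such $y_i$ has a class $j_i$. Let $z_i$ be the level that makes $x_i$ ordinary, so that $y_i\ge z_i-\theta_{j_i}$.

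Let $y'$ be the attack on $N\setminus Q$ that equals $z_i$ on $B$ and $y_i$ elsewhere, and put $s=w(y')\le1+\eps$. All levels of $y'$ are small. By \eqref{eq:E}, we have $|y'|+\lambda s\ge H+\lambda E(\lambda)$ for all $\lambda\in\Lambda$, that is, $|y'|\ge C(s)$. So the virtual attack $(\kappa,s,(j_i)_{i\in B})$ has size at most $|y|$.

Its outcome differs from $w(y)$ in three ways. It loses at most $\eps$ on $Q$. It gains $\sum_{i\in B}w_i(z_i)\le\eps$. It loses $\sum_{i\in B}(w_i(y_i)-\gamma_{j_i})\le\eps\sum_{i\in B}\gamma_{j_i}\le\eps$. The difference is thus at most $2\eps$. \qed

\pf{Lemma~\ref{lem:complete}}
In Steps 1--3 we construct the certificate. In Steps 4 and 5 we turn a virtual attack into a real one.

\step{Step 1: Choosing a baseline.} Let $N_0$ be the set of facilities without a small level. By assumption, $|N_0|\le1/\eps$. Apply Lemma~\ref{lem:chain} to $N\setminus N_0$. Let $t$ be the first index with $s_t\ge4$ or $\lambda_{t+1}\le0$. Put $z=y^t$ and $\mu=\max\{\lambda_{t+1},0\}$. Since $s_0\le1$, we have $w(z)\le5$. If $\mu>0$, then $w(z)\ge4$.

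By the choice of $t$ we have $\lambda_t>0$, so $\lambda_{t+1}\le\mu\le\lambda_t$ and $z$ is $\mu$-priced. Hence, for every $i\notin N_0$ and every small level $y$ of $x_i$,
\begin{equation}\label{eq:base}
y-z_i\ge\mu\big(w_i(z_i)-w_i(y)\big).
\end{equation}

\step{Step 2: Choosing the key facilities and thresholds.} Fix a class $j$. If $i\notin N_0$ has a level of class $j$, its \emph{saving} is $z_i$ minus the least such level. The \emph{witnesses} of $j$ are $4/\eps^2$ facilities with the largest savings, and $\theta_j$ is the least of their savings. If fewer than $4/\eps^2$ facilities have a saving, they are all witnesses and $\theta_j=-\infty$.

Let $Q$ consist of $N_0$, of all witnesses, and of the facilities with $w_i(z_i)>\eps^2$. Then $|Q|\le1/\eps+4q/\eps^2+5/\eps^2\le m$. For $i\notin Q$, the level $z_i$ shows that $x_i$ is ordinary.

\step{Step 3: Choosing the prices.} Apply Lemma~\ref{lem:chain} again, now to $N\setminus Q$. From here on, $y^t$, $s_t$ and $\lambda_t$ refer to this application. Let $G:\mathbb R\to\mathbb R_{\ge0}$ interpolate the points $(s_t,|y^t|)$ linearly, with slope $-\bar\lambda$ to the left of $s_0$ and slope $\bar\lambda$ to the right of $s_T$. Its slope on $[s_{t-1},s_t]$ is $-\lambda_t$, because both endpoints are $\lambda_t$-priced. So $G$ is convex. Some $y^t$ is $0$-priced, so $\min G=H$.

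Let $-\lambda(g)$ be the right derivative of $G$ at $g$. Let $\Lambda$ consist of $0$ and of the numbers $\lambda(g)$ for all multiples $g$ of $\eps$ in $[-\eps,2+2\eps]$. This completes the certificate. We claim:
\begin{quote}
If $s\in[0,2]$ and $C(s)<\eps\bar\lambda$, then some $t$ has $|y^t|\le C(s)$ and $|s_t-s|\le3\eps$.
\end{quote}
Let $g$ be one of the above multiples of $\eps$. The linear piece of $G$ immediately to the right of $g$ has an endpoint $(s_t,|y^t|)$ at which $y^t$ is $\lambda(g)$-priced. Therefore $\sum_{i\notin Q}h(x_i,\lambda(g))=G(g)+\lambda(g)g$, and \eqref{eq:E} gives
\[
C(s)\ge G(g)+\lambda(g)(g-s)-\eps|\lambda(g)| .
\]
Put $g_1=\eps\lfloor s/\eps\rfloor-\eps$ and $g_2=g_1+3\eps$. Both $s-g_1$ and $g_2-s$ lie in $[\eps,2\eps]$. If $\lambda(g_1)\le0$, then $C(s)\ge G(g_1)$. If $\lambda(g_2)\ge0$, then $C(s)\ge G(g_2)$. Otherwise $G$ attains its minimum in $[g_1,g_2]$, and $C(s)\ge H=\min G$ because $0\in\Lambda$. In each case, some $s'$ with $|s'-s|\le2\eps$ has $G(s')\le C(s)$.

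If $s'$ lies in an interval $[s_{t-1},s_t]$, take the endpoint at which $G$ is smaller. Otherwise take the nearer of $s_0$ and $s_T$, which is within $\eps$ of $s'$ because $G(s')<\eps\bar\lambda$. This proves the claim.

\step{Step 4: Realizing a virtual attack, with a small excess.} Let $(\kappa,s,j_1,\dots,j_\ell)$ be feasible with outcome $v\le2$. Then $K(\kappa)$ and all $\theta_{j_l}$ are finite, and $C(s)\le R_f+\ell R_f<\eps\bar\lambda$. Combine the attack on $Q$ from Lemma~\ref{lem:table}(ii) with the attack on $N\setminus Q$ from the claim. This gives an attack $y$ with $|y|\le K(\kappa)+C(s)$, whose outcome is within $4\eps$ of $\kappa+s$. In particular, fewer than $3/\eps^2$ facilities have $w_i(y_i)>\eps^2$.

For $l=1,\dots,\ell$, choose a witness $i$ of $j_l$ that has not been chosen before and has $w_i(y_i)\le\eps^2$. It exists, since $j_l$ has $4/\eps^2$ witnesses and $\ell\le1/\eps$. By \eqref{eq:base}, we have $y_i\ge z_i-\mu\eps^2$. Replace $y_i$ by the least level of class $j_l$, which is at most $z_i-\theta_{j_l}$. The change in size is at most $-\theta_{j_l}+\mu\eps^2$. The change in outcome lies between $\gamma_{j_l}-\eps^2$ and $(1+\eps)\gamma_{j_l}$. As $\sum_l\gamma_{j_l}\le2$, we end with
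\[
|y|\le R_f+\mu\eps\qquad\text{and}\qquad|w(y)-v|\le6\eps .
\]

\step{Step 5: Removing the excess.} If $\mu=0$, we are done. Otherwise $w(z)\ge4$, while $w(y)\le3$. So the positive numbers among $\Delta_i=w_i(z_i)-w_i(y_i)$, for $i\notin N_0$, sum to at least $1$. If $\Delta_i>0$, then $y_i$ is small and $\Delta_i\le\eps$. By \eqref{eq:base}, replacing $y_i$ by $z_i$ then lowers the size by at least $\mu\Delta_i$, and it raises the outcome by $\Delta_i$.

Make such replacements until the outcome has first risen by at least $\eps$. It has then risen by at most $2\eps$, and the size has fallen by at least $\mu\eps$. The resulting attack is feasible, and its outcome is within $8\eps$ of $v$. \qed

\pf{Theorem~\ref{thm:ptas}}
In this proof, $\eps$ is the accuracy used by the algorithm. It suffices to obtain the factors $1-40\eps$ and $1+40\eps$.

\step{Step 1: The search.} If two labels have the same state and are extended in the same way, they keep equal states, and their costs and values of $H$ change by equal amounts. Raising $H$ raises the size of every virtual attack, and so preserves safety. Hence the deletions do no harm. For each $V$, the algorithm finds a safe label if and only if some $x\in\mathscr X$ has a safe certificate.

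\step{Step 2: The production game.} We may assume $\PP^*>0$. Let $x^*$ be optimal. Since $\PP^*$ is a sum of $n$ outputs, it lies in $[u,nu]$ for some positive output $u$. So some candidate target satisfies $\PP^*\le V\le(1+\eps)\PP^*$.

For this target, a best reply to $x^*$ has outcome at most $1$. By \eqref{eq:round}, every feasible attack on $x^*$ has outcome greater than $1-2\eps$. By Corollary~\ref{cor:safe}, $x^*$ has a safe certificate. The returned strategy $x$ therefore has a safe certificate for a target $V'\ge\PP^*$. Corollary~\ref{cor:safe} and \eqref{eq:round} give $\PP(x)>(1-12\eps)V'$.

\step{Step 3: The damage version.} Let $\mathscr D^*$ be the optimal worst case loss. An attack that is non-zero at only one facility is always feasible. So $\mathscr D^*=0$ if and only if the leader can afford, for all facilities together, designs whose losses are all zero. We check this first.

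If $\mathscr D^*>0$, we change Algorithm 1 as follows. We take $Z=[\frac13+11\eps,1]$. For target $V$, we discard all designs that have a loss above $V/3$. We return a safe strategy with the smallest $V$.

Some candidate target satisfies $3\mathscr D^*\le V\le3(1+\eps)\mathscr D^*$. For this target, no design of an optimal strategy is discarded, and all feasible attacks on that strategy have outcome at most $\frac13$. So it has a safe certificate.

Conversely, let $x$ have a safe certificate for target $V'$. Suppose a feasible attack had outcome above $1$, and set its levels to $0$ one at a time. The attack stays feasible, and its outcome falls to $0$ in steps of at most $\frac13$. It therefore enters $(\frac23,1]\subseteq Z$, which contradicts Corollary~\ref{cor:safe}. So all feasible attacks have outcome below $\frac13+11\eps$. By \eqref{eq:round}, the loss is below $(\frac13+12\eps)V'$. For the returned strategy, this is at most $(1+36\eps)(1+\eps)\mathscr D^*\le(1+40\eps)\mathscr D^*$.

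\step{Step 4: The running time.} There are $O(L^2)$ candidate prices and thresholds. So there are $L^{O(\eps^{-1}\log\eps^{-1})}$ pairs of a target and a price system. The same bound holds for the number of virtual attacks, which is at most $|\Gamma|(2n/\eps+1)(q+1)^{1/\eps}$.

Each $E(\lambda)$ takes at most $n^2+1$ values. The data stored in Lemma~\ref{lem:table} take at most $(R_f+2)^{O(\eps^{-1}\log^3\eps^{-1})}$ values. They are determined by the sequence of key designs, so they also take at most $(L+1)^m$ values.

After the deletions, labels with the same state have distinct costs and distinct values of $H$. There are thus at most $\min\{R_l,nR_f\}+1$ of them. In the damage version, level $0$ is always small, so $H=0$ and there is one label per state. Each operation on labels takes time polynomial in $L$ and $1/\eps$. The stated bounds follow. \qed

\pf{Theorem~\ref{thm:hard}}
\emph{(i)} We reduce from the following problem. We are given a graph with $k$ edges and no isolated vertices, and for each edge a non-empty set of allowed pairs in $\{1,\dots,M\}^2$. We must decide whether the vertices can be given values so that every edge receives an allowed pair. This problem contains 3-coloring, so it is NP-hard. It also contains partitioned subgraph isomorphism. By Marx (2010), it therefore cannot be solved in time $f(k)M^{o(k/\log k)}$ for any $f$, unless ETH fails.

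\step{Step 1: Tests.} Create a facility for each vertex, whose \emph{settings} are the values $1,\dots,M$. Create a facility for each edge, whose settings are its allowed pairs. Add a spare facility with one setting.

For each edge and each of its two ends, create two \emph{tests}. Let $p$ be the setting of the vertex, and let $p'$ be the corresponding entry of the setting of the edge. In the first test, the vertex has \emph{code} $p$ and the edge has code $M-p'$. In the second test, the codes are $M-p$ and $p'$. A test \emph{fails} if its codes sum to more than $M$. So the instance is solvable if and only if there are settings for which no test fails.

Number the tests $1,\dots,T$, with $T=4k$, and put $W=6T+1$. Test $t$ gives the \emph{mark} $2T+t$ to its vertex and the mark $4T+1-t$ to its edge. All marks are distinct and less than $W$. Any three sum to more than $W$. Two marks sum to $W$ if and only if they come from the same test.

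\step{Step 2: The game.} Put $B=(M+1)(W+1)$. Let $R_l$ be the total number of settings, and let $R_f=B(R_l+n-1)$. The investment $x_i$, taken modulo the number of settings of $i$, selects a setting of $i$. For a mark $\nu$ of $i$, let $\sigma(\nu)$ be $(M+1)\nu$ plus the code of $i$ in the test of $\nu$. Note that $0<\sigma(\nu)<B$.

If $y_i\ge B(x_i+1)$, let $u_i(x_i,y_i)=0$. Otherwise, let $u_i(x_i,y_i)$ be the least mark $\nu$ of $i$ with $y_i\ge B(x_i+1)-\sigma(\nu)$, or $W+1$ if there is none. This output is non-increasing in $y_i$. It is non-decreasing in $x_i$, because for each $y_i$ we have $u_i(x_i,y_i)=0$ or $u_i(x_i+1,y_i)=W+1$. The game has size polynomial in $k$ and $M$.

\step{Step 3: The value.} By monotonicity, $\PP^*$ is attained with $\sum_ix_i=R_l$. Thanks to the spare facility, such strategies realize all combinations of settings. For such a strategy, reducing all outputs to zero takes $R_f+B$ bombs.

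Consider a feasible attack with total output at most $W$. It leaves output zero at all but at most two facilities, where it leaves marks $\nu$. Feasibility requires $\sum\sigma(\nu)\ge B=(M+1)W+M+1$. If the marks sum to at most $W-1$, then $\sum\sigma(\nu)\le(M+1)(W-1)+2M<B$. So they sum to $W$ and come from one test. The codes of that test sum to at least $M+1$, so it fails. Conversely, a failing test yields a feasible attack with total output at most $W$.

Hence $\PP^*\ge W+1$ if the instance is solvable, and $\PP^*\le W$ otherwise. This proves NP-hardness. For $\eps=1/(W+2)=1/(24k+3)$ we have $(1-\eps)(W+1)>W$. Since $\PP(x)$ can be computed in polynomial time, a strategy with $\PP(x)\ge(1-\eps)\PP^*$ decides the instance. The bound under ETH follows.

\medskip\noindent\emph{(ii)} Take a subset sum instance with target $b$ and positive integers $a_1,\dots,a_n<b$. Facility $i$ can be left empty, with cost and output zero. It can also be built at cost $a_i$, with output $1$ at level $0$ and output $0$ at level $a_i$. Let $R_l=b$ and $R_f=b-1$. A strategy $x\in\mathscr X$ has $\PP(x)>0$ if and only if the built facilities cost exactly $b$.

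\medskip\noindent\emph{(iii)} In the game of part (i), add a second weapon with budget $W$. Let the new output be $0$ if $y_i'\ge u_i(x_i,y_i)$, and $1$ otherwise. The follower can reduce the new total output to zero if and only if the old total output can be reduced to at most $W$. \qed

\pf{Lemma~\ref{lem:mink}}
Replacing each $a\in A_i$ by $[a]$ does not change $[\sum_ia_i]$. So we assume $A_i\subseteq[0,1]^d$. Choose $\sigma\le\rho/(11d^2)$ such that $1/\sigma$ is a positive integer, and put $M=d/\sigma$ and $B=7Md$. For each $v\in(\sigma\mathbb Z\cap[0,1])^d$, we define a block of coordinates of $\varphi$ and a test. The set $\Psi(\xi)$ consists of the points $v$ that pass their test. If none does, we put $\Psi(\xi)=\{0\}$. By Step 3, this does not happen for a point $\xi$ as in the lemma.

\step{Step 1: The coordinates.} Fix $v$, and let $J=\{j\mid v_j=1\}$. Call $a$ \emph{light} if $a_j\le\sigma$ for all $j\notin J$. Put $a^\circ=(\min\{a_j,\sigma\})_j$ and $A^\circ=\{a^\circ\mid a\in A\text{ light}\}$. The \emph{type} of $A$ is the pair $(A,A^\circ)$ with all coordinates rounded down to multiples of $\sigma^2$. There are finitely many types. Let
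\[
\Pi=\{\pi\in(\sigma\mathbb Z\cap[-1,1])^d\mid \pi_j\ge0\text{ for all }j\in J\}.
\]
Put $h_A(\pi)=\max\{\pi\cdot b\mid b\in A^\circ\}$, with $h_A(\pi)=0$ if $A^\circ$ is empty. For a type $\omega$, define $h_\omega$ in the same way from its second component. If $A$ has type $\omega$ and $\pi\in\Pi$, then $|h_A(\pi)|\le d\sigma$ and $|h_A(\pi)-h_\omega(\pi)|\le d\sigma^2$.

We use two kinds of statistics. The first is the number $n_\omega$ of sets $A_i$ of type $\omega$, with cap $M+1$. The second is $H^\pm(\pi)=\sum_i\max\{\pm h_{A_i}(\pi),0\}$ for $\pi\in\Pi$, with cap $B$. The block of $\varphi(A)$ lists the contribution of $A$ to each statistic, divided by its cap. Take $\rho'=\sigma/B$, which is less than $1/(2M+2)$. Then $\xi$ reveals $\min\{n_\omega,M+1\}$ exactly. It also gives numbers $\hat H^\pm(\pi)$ within $\sigma$ of $\min\{H^\pm(\pi),B\}$.

\step{Step 2: The test.} Consider lists of at most $M$ pairs $(\omega_l,b_l)$, where $b_l$ lies in the first component of $\omega_l$. Each type $\omega$ must occur at most $n_\omega$ times, and exactly $n_\omega$ times if its second component is empty. The capped counts suffice to check this. The point $v$ passes if, for some such list and all $\pi\in\Pi$, we have $\hat H^-(\pi)\le2d^2+\sigma$ and
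\begin{equation}\label{eq:test}
\hat S(\pi):=\hat H^+(\pi)-\hat H^-(\pi)+\sum_l\big(\pi\cdot b_l-h_{\omega_l}(\pi)\big)\ \ge\ \pi\cdot v-5d^2\sigma .
\end{equation}
Suppose the list arises by rounding points $a_i\in A_i$ for $i$ in a set $F$. Put
\[
S(\pi)=\sum_{i\in F}\pi\cdot a_i+\sum_{i\notin F}h_{A_i}(\pi)=H^+(\pi)-H^-(\pi)+\sum_{i\in F}\big(\pi\cdot a_i-h_{A_i}(\pi)\big).
\]
Rounding changes the last sum by at most $2Md\sigma^2=2d^2\sigma$. So if $H^-(\pi)\le B$, then $\hat S(\pi)\le S(\pi)+4d^2\sigma$. If also $H^+(\pi)\le B$, then $\hat S(\pi)\ge S(\pi)-4d^2\sigma$.

\step{Step 3: Proving (i).} Let $t=\sum_ia_i$, and let $v$ be $[t]$ rounded down to multiples of $\sigma$. Then $\|v-[t]\|\le\rho$, and $J=\{j\mid t_j\ge1\}$. We show that $v$ passes.

For each coordinate $j$ in which at most $1/\sigma$ of the $a_i$ exceed $\sigma$, put those indices $i$ in $F$. This applies to every $j\notin J$. So $|F|\le M$, and $a_i$ is light for $i\notin F$. In particular, $F$ gives an admissible list.

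Let $t'=\sum_{i\in F}a_i+\sum_{i\notin F}a_i^\circ$. For $j\notin J$ we have $t'_j=t_j$. For $j\in J$ we have $t_j'\ge1$, because either $t'_j=t_j$ or more than $1/\sigma$ terms are at least $\sigma$. Hence $S(\pi)\ge\pi\cdot t'\ge\pi\cdot v-d\sigma$.

For $i\notin F$ we have $h_{A_i}(\pi)\ge\pi\cdot a_i^\circ\ge-\sum_{j\notin J}a_{ij}$. So $H^-(\pi)\le d+Md\sigma\le2d^2$, and the condition on $\hat H^-$ holds. If $H^+(\pi)\le B$, then \eqref{eq:test} follows from Step 2. Otherwise $\hat S(\pi)\ge B-4d^2-2Md\ge d\ge\pi\cdot v$.

\step{Step 4: Proving (ii).} Let $v$ pass. Choose a set $F$ of distinct indices of the listed types, and points $a_i\in A_i$ that round to the $b_l$. For $i\notin F$, the set $A_i^\circ$ is non-empty. The condition on $\hat H^-$ gives $H^-(\pi)<B$. So $S(\pi)\ge\pi\cdot v-9d^2\sigma$ for all $\pi\in\Pi$.

As a function on $\mathbb R^d$, $S$ is the support function of the polytope
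\[
P=\sum_{i\in F}a_i+\sum_{i\notin F}\operatorname{conv}A_i^\circ\ \subseteq\ \mathbb R^d_{\ge0}.
\]
It is therefore non-decreasing in each coordinate. Rounding $\pi$ down shows that $S(\pi)\ge\pi\cdot v-10d^2\sigma$ for all $\pi\in[-1,1]^d$ that are non-negative on $J$. By the minimax theorem, some $t'\in P$ has $\pi\cdot(t'-v)\ge-10d^2\sigma$ for all these $\pi$. Taking signed unit vectors gives
\[
|t'_j-v_j|\le10d^2\sigma\quad(j\notin J),\qquad t'_j\ge1-10d^2\sigma\quad(j\in J).
\]
Linear programming finds such a $t'$.

The convex weights that represent $t'$ satisfy one equation for each $i\notin F$ and $d$ further equations. In a basic solution, at most $d$ indices $i$ therefore use more than one point of $A_i^\circ$. Selecting a single point for each of them changes every coordinate by at most $d\sigma$. Finally, replace each selected $a^\circ$ by a light point $a$ from which it came. This leaves the coordinates outside $J$ unchanged and does not lower those in $J$. We obtain $\|v-[\sum_ia_i]\|\le11d^2\sigma\le\rho$.

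The numbers of points $v$, types, price vectors and lists depend only on $d$ and $\rho$. This gives the stated running times. \qed

\pf{Theorem~\ref{thm:rounds}}
A \emph{position} after round $t$ is a tuple $\nu=(\nu_1,\dots,\nu_n)$ of nodes of depth $t$. Let $\operatorname{val}(\nu)$ be the value of the game from $\nu$ onwards. For $t=k,\dots,0$, we construct vectors $g^t(\nu_i)$, a radius $\rho_t$ and a function $\Phi^t$. We say that a rational point $\xi$ of the unit cube \emph{represents} $\nu$ if $\|\xi-[\sum_ig^t(\nu_i)]\|\le\rho_t$. We ensure that
\begin{equation}\label{eq:inv}
|\Phi^t(\xi)-\operatorname{val}(\nu)|\le\eps/2\qquad\text{whenever $\xi$ represents $\nu$.}
\end{equation}
For $t=k$, take the given vectors, $\rho_k=\eps/2$ and $\Phi^k=\Phi$.

Given the objects for $t\ge1$, apply Lemma~\ref{lem:mink} with the dimension of $g^t$ and with $\rho=\rho_t$. For a node of depth $t-1$, let $g^{t-1}$ be $\varphi$ applied to the set of vectors $g^t$ of its children. Put $\rho_{t-1}=\rho'$. Let $\Phi^{t-1}(\xi)$ be the maximum of $\Phi^t$ over $\Psi(\xi)$ if round $t$ belongs to the leader, and the minimum otherwise.

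Let $\xi$ represent a position after round $t-1$. By Lemma~\ref{lem:mink}, every successor of this position is represented by a point of $\Psi(\xi)$, and every point of $\Psi(\xi)$ represents a successor. So \eqref{eq:inv} passes from $t$ to $t-1$.

Let $\xi^0$ be the capped sum of $g^0$ over the roots. We return $\Phi^0(\xi^0)$. All dimensions and grids depend only on $k$, $d$ and $\eps$. Hence so do the work per node and the work needed to evaluate $\Phi^0$.

For the strategy, the leader maintains a point $\xi^t$ that represents the current position. In the leader's rounds, the leader takes a maximizer $\xi^t\in\Psi(\xi^{t-1})$ of $\Phi^t$ and moves according to Lemma~\ref{lem:mink}(ii). After a round of the follower, the leader takes $\xi^t\in\Psi(\xi^{t-1})$ from Lemma~\ref{lem:mink}(i). In both cases, $\Phi^t(\xi^t)\ge\Phi^{t-1}(\xi^{t-1})$. By \eqref{eq:inv} for $t=0$ and $t=k$, the final payoff is at least the value minus $\eps$. The argument for the follower is symmetric. \qed

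\pf{Corollary~\ref{cor:budget}}
For a target $V$, use $k+1$ totals: the expenditure in each round $t$ divided by $2R_t$, and the output divided by $V$. Let $c_t$ be twice the $t$-th capped total, and let $\Phi_{k+1}$ be the last capped total. Let $\psi$ fall linearly from $1$ to $0$ on $[1,1+\eps]$, and let $\chi$ rise linearly from $0$ to $1$ on $[1-\eps,1]$. Extend both continuously by constants. For $t=k,\dots,1$, put
\[
\Phi_t=\begin{cases}\min\{\Phi_{t+1},\psi(c_t)\}&\text{if round $t$ belongs to the leader,}\\ \max\{\Phi_{t+1},\chi(c_t)\}&\text{otherwise.}\end{cases}
\]
The function $\Phi_1$ is $(2/\eps)$-Lipschitz. After scaling, Theorem~\ref{thm:rounds} applies to the game with payoff $\Phi_1$ and no budget constraints.

If $V\le\PP^*$, this game has value $1$. Indeed, let the leader follow an optimal strategy of the budgeted game as long as the follower respects the budgets. If the follower first overspends in round $t$, then $\Phi_t=1$. If that never happens, then $\Phi_{k+1}=1$. In both cases, the earlier rounds preserve the value $1$.

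Put $\eta=\eps/4$. Estimate the value within $\eta$ for all targets $u(1+\eta)^j\le nu$, where $u$ is a positive output and $j\in\mathbb Z_{\ge0}$. Take the largest $V$ whose estimate is at least $1-\eta$. Then $V\ge\PP^*/(1+\eta)$. If no target qualifies, then $\PP^*=0$, and moves of cost zero suffice.

The strategy of Theorem~\ref{thm:rounds} secures $\Phi_1\ge1-3\eta>0$. If the follower spends at most $(1-\eps)R_t$ in each round, all terms $\chi(c_t)$ vanish. Then $\Phi_1$ is the minimum of $\Phi_{k+1}$ and the terms $\psi(c_t)$. So the leader spends less than $(1+\eps)R_t$ in each round, and the output is at least $(1-3\eta)V\ge(1-\eps)\PP^*$. \qed

\pf{Theorem~\ref{thm:tower}}
Take a 3-SAT formula with $n$ variables, and number its literals using $b_0=\lceil\log_22n\rceil$ bits. Put $b_t=\lceil\log_2b_{t-1}\rceil$, and stop at the first $r$ with $b_r=1$. Then $r=O(\log^*n)$. There is a facility for each variable, and one extra facility $0$. During the game, facilities hold numbers.

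In round 1, the leader gives each variable facility one of its two literals as its number. In round 2, the follower selects a clause at facility $0$. In round 3, the leader gives facility $0$ a literal of this clause as its number, and declares each variable facility active or inactive.

Then there are $r$ stages of two rounds each. In stage $t$, the follower selects one of the $b_{t-1}$ bit positions of the number of facility $0$. Next, the leader selects such a position at each active facility. Each of these facilities records the selected bit, and takes the position, written with $b_t$ bits, as its new number. After stage $r$, it also records its final one-bit number. A facility has a single child in each round in which nothing is selected for it. The trees have polynomial size.

Let $v_0$ be half the number of active facilities. For $t=1,\dots,r+1$, let $v_t$ be the $t$-th bit recorded by facility $0$, and let $v_t'$ be the sum of the $t$-th bits recorded by the active facilities. After capping these totals at $1$, put
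\[
\Phi=\max\Big\{0,\ \tfrac12-\max\big\{|v_0-\tfrac12|,\ \max_t|v_t-v'_t|\big\}\Big\}.
\]
The payoff is $\frac12$ if exactly one facility is active and all its recorded bits agree with those of facility $0$. Otherwise it is $0$.

If the formula is satisfiable, the leader plays a satisfying assignment, selects a true literal of the clause, activates only its variable, and copies the follower's positions. So the value is $\frac12$.

If the formula is not satisfiable, the follower selects a violated clause. Suppose exactly one facility is active. Its number then differs from that of facility $0$. In each stage, the follower selects a position at which the two numbers differ. To record the same bit, the leader must select another position, so the new numbers differ again. At the latest, the final recorded bits disagree. So the value is $0$.

An estimate within $\frac15$ thus decides satisfiability. Here $k+d=O(\log^*n)$, and a tower of fixed height evaluated at $O(\log^*n)$ is $O(n)$. An algorithm as in the theorem would therefore solve 3-SAT in polynomial time. \qed

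\end{document}
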